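\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[A short proof for complex stable phase retrieval]{A short proof of the characterization of complex stable phase retrieval in Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M. Cam\'u\~nez, E. Garc\'ia-S\'anchez and D. de Hevia proved that a subspace of a complex Banach lattice fails stable phase retrieval exactly when it contains uniformly separated almost perpendicular pairs. We deduce both directions from one consequence of the triangle inequality, with no orthogonal reduction and no Euclidean renorming. We also show that the separation can be any number below $1$, and that this threshold is sharp.
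\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices record the modulus of a signal and lose its phase. Phase retrieval asks whether prior knowledge of the signal makes up for this loss, apart from a constant unimodular factor, and stable phase retrieval asks whether it still does so when the data are slightly wrong (see the survey \cite{GKR}). When the prior knowledge is linear, the question involves only a subspace, a modulus and a norm. Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} therefore studied it in Banach lattices.

The norm of a Banach lattice is monotone: $|x|\leq |y|$ implies $\|x\|\leq\|y\|$. Beyond this we need only \emph{Krivine's functional calculus} \cite[Theorem 1.d.1]{LT}, which is already required to state the main theorem. Given $x_1,\dots,x_n$ in a real Banach lattice, there is a unique linear map $h\mapsto h(x_1,\dots,x_n)$, from the continuous positively homogeneous functions on $\R^n$ into the lattice, that preserves the lattice operations and sends the $j$-th coordinate function to $x_j$.

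A \emph{complex Banach lattice} $X$ is the complexification of a real one. Applied to the real and imaginary parts of $f=f_1+if_2$ and $g=g_1+ig_2$, the calculus defines
\[
|f|=(f_1^2+f_2^2)^{\frac12}
\qquad\text{and}\qquad
|\re(f\overline g)|^{\frac12}=|f_1g_1+f_2g_2|^{\frac12},
\]
and the norm of $f$ is that of $|f|$. Every inequality between continuous positively homogeneous expressions in finitely many complex variables then remains true for elements of $X$. The reader may thus take $X$ to be $C(K)$ or $L_p(\mu)$ and read such inequalities pointwise.

For two vectors of a complex normed space, write
\[
d(f,g)=\min_{|\lambda|=1}\|f-\lambda g\|.
\]
A subspace $E\subseteq X$, closed or not, does \emph{stable phase retrieval (SPR)} if there is $C\geq1$ such that
\begin{equation}\label{eq:SPR}
d(f,g)\leq C\,\bigl\||f|-|g|\bigr\|\qquad\text{for all } f,g\in E.
\end{equation}
For real scalars the definition is the same, with $\lambda=\pm1$. We denote the unit sphere of $E$ by $S_E$.

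The next section recalls the known characterizations of SPR and gives a short proof of the complex one, Theorem \ref{thm:main}, which is due to Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH}.

\section{The characterization of complex stable phase retrieval}

A subspace $E$ of a real Banach lattice fails SPR precisely when $\||u|\wedge|v|\|$ can be made arbitrarily small with $u,v\in S_E$. This is \cite[Theorem 3.4]{FOPT}; see \cite[Proposition 3.4]{Bil} for the optimal constant. The proof is direct: if $f,g$ violate \eqref{eq:SPR} with a large constant, then $u$ and $v$ are obtained by normalizing $f+g$ and $f-g$.

Over $\C$, the same substitution leads to the expression $\re(u\overline v)$, which is familiar from the study of finite frames \cite{BZ,BCMN}. In Banach lattices it gives the following notion from \cite{CGH}.

\begin{defi}
For $u,v$ in a complex Banach lattice, put
\[
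p(u,v)=\bigl\||\re(u\overline v)|^{\frac12}\bigr\|.
\]
Unit vectors $u,v$ with $p(u,v)<\eps$ are called an \textbf{$\eps$-almost perpendicular pair}.
\end{defi}

Clearly $p(su,tv)=\sqrt{st}\,p(u,v)$ for $s,t>0$. The link with SPR is the pair of estimates
\begin{equation}\label{eq:means}
\bigl\||f|-|g|\bigr\|\leq p(f+g,f-g)\leq\bigl(\|f\|+\|g\|\bigr)^{\frac12}\,\bigl\||f|-|g|\bigr\|^{\frac12},
\end{equation}
both of which are used in \cite{CGH}. To check them, let $a=\bigl||f|-|g|\bigr|$ and $b=|f|+|g|$. For complex numbers, $\re\bigl((f+g)\overline{(f-g)}\bigr)=|f|^2-|g|^2$ has modulus $ab$, so
\[
a\leq\bigl|\re\bigl((f+g)\overline{(f-g)}\bigr)\bigr|^{\frac12}\leq\tfrac12\bigl(ta+t^{-1}b\bigr)\qquad(t>0).
\]
The same therefore holds in $X$. Taking norms and then the infimum over $t$ gives \eqref{eq:means}.

\medskip

Since $p(u,iu)=0$, almost perpendicular pairs obstruct SPR only if $d(u,v)$ stays away from zero. Controlling this separation is the main difficulty of the complex case. In one direction, the proof in \cite{CGH} equips $\spn\{f,g\}$ with a $\sqrt2$-equivalent Euclidean norm and replaces $f,g$ by an orthogonal pair, using the orthogonal reduction of \cite{AAFG} and \cite[Theorem 3.10]{FOPT}. It then follows the separation through the substitution and the normalization. In the other direction it uses a different argument with three cases. We know of no other proof. The theorem is applied in \cite{GHT}, and the renorming and the reduction have been formalized in \cite{CI}.

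It turns out that $f$ and $g$ need not be replaced. Once their phases are aligned, as is customary in Hilbert spaces (see, e.g., \cite{BZ}), the construction of the real case works unchanged, and the next lemma gives the separation in both directions. Its proof adapts the classical estimate for the distance between two normalized vectors \cite{DW,MS}. A related bound appears in the proof of \cite[Lemma 2.1]{GHT}.

\begin{lemma}\label{lem:separation}
For all vectors $x,y$ of a complex normed space and all $z\in\C$,
\[
d(x,y)\leq 2\,\|(x-y)-z(x+y)\|+\bigl|\|x\|-\|y\|\bigr|.
\]
\end{lemma}

\begin{proof}
Neither side changes if $(x,y,z)$ is replaced by $(y,x,-z)$, so we may assume that $\re z\leq0$, and hence $|1-z|\geq1$. Write $\frac{1+z}{1-z}=r\lambda$ with $r\geq0$ and $|\lambda|=1$. By the triangle inequality,
\[
\|x-\lambda y\|\leq\|x-r\lambda y\|+\bigl|\|r\lambda y\|-\|y\|\bigr|
\leq2\,\|x-r\lambda y\|+\bigl|\|x\|-\|y\|\bigr|.
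\]
As $(x-y)-z(x+y)=(1-z)(x-r\lambda y)$, the lemma follows.
\end{proof}

We can now prove the main theorem of \cite{CGH}. Condition (2) is stated there for the smaller range $0<m<\frac1{\sqrt2}-\frac12$, so the version below contains the original one.

\begin{theorem}[Complex stable phase retrieval]\label{thm:main}
For a subspace $E$ of a complex Banach lattice, these conditions are equivalent:
\begin{enumerate}
\item $E$ does not do SPR.
\item Whenever $0<m<\frac12$ and $\eps>0$, some $u,v\in S_E$ satisfy $d(u,v)\geq m$ and $p(u,v)<\eps$.
\item There is $m>0$ such that, for each $\eps>0$, some $u,v\in S_E$ satisfy $d(u,v)\geq m$ and $p(u,v)<\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ Let $\delta=\min\{1-2m,\eps^2/2\}$ and choose $f,g\in E$ with $\||f|-|g|\|<\delta\,d(f,g)$. After scaling both vectors and multiplying $g$ by a unimodular scalar, we have
\[
\|f-g\|=d(f,g)=1
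\qquad\text{and}\qquad
\bigl|\|f\|-\|g\|\bigr|\leq\bigl\||f|-|g|\bigr\|<\delta.
\]
Then $s=\|f+g\|\geq d(f,g)=1$, and we take the unit vectors
\[
u=\frac{f+g}{s},\qquad v=f-g.
\]
For $|\lambda|=1$, Lemma \ref{lem:separation} applied to $f,g$ and $z=\lambda/s$ gives $1\leq2\|v-\lambda u\|+\delta$. Hence $d(u,v)\geq m$. Moreover, $\|f\|,\|g\|\leq\frac{s+1}2\leq s$, so \eqref{eq:means} yields
\[
p(u,v)^2=\frac{p(f+g,f-g)^2}{s}\leq2\,\bigl\||f|-|g|\bigr\|<\eps^2.
\]

\noindent$(2)\Rightarrow(3)$ Take any $m$ allowed in (2).

\medskip

\noindent$(3)\Rightarrow(1)$ Given $\eps>0$, take $u,v$ as in (3) and put $f=u+v$, $g=u-v$. For $|\lambda|=1$, Lemma \ref{lem:separation} applied to $u,v$ and $z=\lambda$ gives $m\leq2\|g-\lambda f\|$. Together with \eqref{eq:means}, this shows that
\[
d(f,g)\geq\frac m2
\qquad\text{and}\qquad
\bigl\||f|-|g|\bigr\|\leq p(2u,2v)<2\eps.
\]
Since $\eps$ is arbitrary, \eqref{eq:SPR} holds for no $C$.
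\end{proof}

We close with a complement on the size of the separation. The pair $u,v$ constructed above is further apart than Lemma \ref{lem:separation} shows.

\begin{rem}
Theorem \ref{thm:main} remains true with the range $0<m<1$ in condition $(2)$, and the bound $1$ cannot be increased.
\end{rem}

\begin{proof}
Let $a,b\geq0$ with $a+b\geq2$. We claim that
\begin{equation}\label{eq:scalar}
|\xi-\eta|\leq|a\xi-b\eta|+\bigl||\xi|-|\eta|\bigr|\qquad(\xi,\eta\in\C).
\end{equation}
After a common rotation, $\xi=re^{i\theta}$ and $\eta=te^{-i\theta}$ with $r,t\geq0$. Shortening the longer of the two to the length of the shorter moves it by $|r-t|$, so
\[
|\xi-\eta|-|r-t|\leq2\min\{r,t\}\,|\sin\theta|\leq(ar+bt)\,|\sin\theta|=|\im(a\xi-b\eta)|.
\]
This proves \eqref{eq:scalar}, which then holds in every complex Banach lattice.

Given $z\in\C$, write $1-z=a\alpha$ and $1+z=b\beta$ with $a,b\geq0$ and $|\alpha|=|\beta|=1$. Then $a+b\geq2$, and \eqref{eq:scalar} applied to $\alpha f$ and $\beta g$ gives
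\[
d(f,g)\leq\|\alpha f-\beta g\|\leq\|(f-g)-z(f+g)\|+\bigl\||f|-|g|\bigr\|.
\]
Using this instead of Lemma \ref{lem:separation} in the proof of $(1)\Rightarrow(2)$, now with $\delta=\min\{1-m,\eps^2/2\}$, we obtain $d(u,v)\geq1-\delta\geq m$.

For the second assertion, let $\zeta$ be the identity function on the unit circle $\T$ and let $E=\spn\{1,\zeta\}\subseteq C(\T)$. Here $\|a_0+a_1\zeta\|=|a_0|+|a_1|$, and $E$ fails SPR because $|\zeta|=1$. Suppose that the conclusion of (2) held for some $m>1$. By compactness there would be unit vectors $u=a_0+a_1\zeta$ and $v=b_0+b_1\zeta$ with $d(u,v)\geq m$ and $\re(u\overline v)=0$. The coefficient of $\zeta$ in $2\re(u\overline v)$ is $a_1\overline{b_0}+\overline{a_0}b_1$, so
\[
(1-|a_0|)\,|b_0|=|a_0|\,(1-|b_0|).
\]
Thus $|a_0|=|b_0|$ and $|a_1|=|b_1|$. Choose $j$ with $|a_j|\geq\frac12$ and put $\lambda=a_j/b_j$. Then $|\lambda|=1$ and $\|u-\lambda v\|\leq2|a_{1-j}|\leq1<m$, a contradiction.
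\end{proof}

\end{document}
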